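\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myremark}[theorem]{Remark}
\def\proof{\noindent{\it Proof: }}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\def\endproof{\hspace*{\fill}~\QED\par\medskip}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\area}{\operatorname{area}}
\newcommand{\real}{\operatorname{Re}}

\begin{document}
\title{UAV Circumnavigation with Range-only Measurements and a Finite Clocked Memory: The Optimal Convergence Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant-speed UAV can circle an unknown stationary target while measuring only its range, provided that it remembers something about past ranges. This paper determines how the size of that memory limits the speed of convergence. The controller knows the time and the exact current range, and its turn command is Lipschitz in the range. Its record of the past is one of $m$ symbols, rewritten once every $h$ seconds. For $m=1$, circumnavigation fails from almost every initial state. For $m=2$ and suitable $h$, an explicit time-invariant law is globally asymptotically stabilizing. For all $m\geq2$ and $h>0$, the supremum of the exponential decay rates of the range error is $\kappa^\star(\ln m)/h$. Here $\kappa^\star=1/2$ if the turn-rate limit equals the turn rate of the desired orbit, $\kappa^\star=2/3$ for every larger finite limit, and $\kappa^\star=1$ if there is no limit. Larger rates occur only from a null set of initial states. Each smaller rate is achieved from all initial states by a single time-varying controller, which is convergent but not Lyapunov stable. The trade-off between the decay of the range error and that of the range rate is also determined, up to its boundary.
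\end{abstract}

\section{Introduction}

When satellite navigation is unavailable, the distance to a target may be the only quantity that a small Unmanned Aerial Vehicle (UAV) can measure. In the \textit{circumnavigation} problem, the UAV must use this quantity to settle on a circle of prescribed radius about the target. One range value does not tell whether the UAV is approaching or receding. Range-only controllers therefore keep a record of earlier values.

This record has taken several forms. In~\cite{Shames}, the vehicle knows its own position and maintains an estimate of the target position. The law in~\cite{Matveev} uses the range rate. Cao~\cite{Cao} designed a bounded law based on range and range rate, and then recovered the range rate with a two-dimensional sliding-mode estimator that is frozen inside an auxiliary circle and reset on exit. Later designs use a washout filter~\cite{Dong}, an observer~\cite{Ajami}, or a first-order filter combined with a barrier function~\cite{Singh}. Each of these estimators stores at least one real number and updates it continuously. The design in~\cite{Cao}, which pairs a bounded input with an intermittently frozen memory, suggests the following question. \textit{If the estimator is replaced by a few bits that are rewritten periodically, how fast can the UAV converge, and how does the answer depend on the input bound?}

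Two other lines of work are close to this question. Artstein~\cite{Artstein} showed that a harmonic oscillator with position output cannot be stabilized by static feedback but can be stabilized by a finite automaton with timers. His method gives arbitrary decay rates for a class of planar systems when the hybrid controller is chosen freely~\cite{Litsyn}. Volume and entropy counting, on the other hand, underlies the data-rate theorems~\cite{Nair,Tatikonda} and the limits on feedback in~\cite{Touchette}, and our upper bound borrows that idea. In the data-rate theorems, however, the finite alphabet belongs to a channel between devices that have memory. Here the measurement reaches the actuator exactly and continuously, and only the memory is finite. We are not aware of an earlier sharp rate under this constraint.

The answer is that each bit, at each update, can divide the range error by a factor approaching $2^{1/2}$, $2^{2/3}$, or $2$, and by no larger factor in the long run. The three values correspond to a turn rate that is just sufficient for the desired orbit, larger but bounded, or unlimited. In particular, an arbitrarily small reserve of turn rate improves the exponent by one third, and no further finite reserve improves it again.

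The analysis has three steps. First, an explicit law shows that one bit can replace the estimator. Second, conservation of area shows that some memory is necessary and bounds the exponents. Third, controllers that approach the bound from every initial state are constructed. They cut the set of possible states into $m$ pieces and reshape each piece by Steiner symmetrizations, which range feedback can carry out approximately.

Section~\ref{sec:problem} defines the controllers and the exponents. Sections~\ref{sec:bit}, \ref{sec:limit}, and~\ref{sec:optimal} contain the three steps. Section~\ref{sec:examples} evaluates the results for the parameters used in~\cite{Cao}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

The UAV obeys $\dot x=V\cos\psi$, $\dot y=V\sin\psi$, $\dot\psi=\omega$, where the speed $V$ is constant and the turn rate $\omega$ is the input. The target is stationary, and the desired radius is $r_d$. As in~\cite{Cao}, $r$ is the range and $\theta$ is the counterclockwise angle from the line of sight to the heading. We measure length in units of $r_d$ and time in units of $r_d/V$, so that
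\begin{equation}\label{eq:polar}
\dot r=-\cos\theta,\qquad \dot\theta=\omega+\frac{\sin\theta}{r}.
\end{equation}
The complex number $z=re^{i\theta}$ is the conjugate of the target position in the body frame. It satisfies
\begin{equation}\label{eq:z}
\dot z=-1+i\omega z,
\end{equation}
also when the UAV passes over the target. We take $z\in\mathbb C$ as the state, and null sets refer to area in this plane. The desired clockwise orbit is $z=i$, $\omega=-1$. The error $\rho=\abs{z-i}$ satisfies $\abs{r-1}\leq\rho$ and $\abs{r-\rho}\leq1$. Writing $\omega=-1+v$ and using $r\dot r=-\real z$, we obtain
\begin{equation}\label{eq:error}
\frac{d}{dt}(z-i)=-i(z-i)+ivz,\qquad \frac{d}{dt}\rho^2=v\,\frac{d}{dt}r^2 .
\end{equation}

\begin{definition}\label{de:controller}
Let $m\geq1$ be an integer and let $h>0$. The times $nh$, $n=0,1,\dots$, are called \textit{ticks}. An \textit{$m$-state controller} has the form
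\begin{equation}\label{eq:controller}
q_n=G_n\big(q_{n-1},r(nh)\big),\qquad \omega(t)=F\big(t,q_n,r(t)\big)\quad\text{for } nh\leq t<(n+1)h,
\end{equation}
where $q_n\in\{0,\dots,m-1\}$ and $q_{-1}=0$. The maps $G_n$ and $F$ are Borel. On each bounded set of $(t,r)$, $F$ is bounded and uniformly Lipschitz in $r$. The controller has \textit{turn-rate limit} $\bar\omega$ if $\abs{F}\leq\bar\omega$.
\end{definition}

Since $\abs{\dot r}\leq1$, each initial state determines a unique trajectory for all $t\geq0$. The controller may follow any schedule fixed in advance, but $q_n$ is its only record of past measurements. In particular, it cannot hold a sampled range, since that would store a real number. The desired orbit needs $\abs{\omega}=1$, so we assume $\bar\omega\in[1,\infty]$.

\begin{definition}
Let $\alpha>0$ and $\beta\geq0$. A trajectory \textit{has exponents} $(\alpha,\beta)$ if $r(t)-1=O(e^{-\alpha t})$ and $\dot r(t)=O(e^{-\beta t})$ as $t\to\infty$. The implied constants may depend on the trajectory.
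\end{definition}

The choice $\beta=0$ constrains the range error alone. Our objective is to describe the possible exponents in terms of
\begin{equation}\label{eq:constants}
\Lambda=\frac{\ln m}{h},\qquad
\kappa^\star=\begin{cases}1/2,&\bar\omega=1,\\ 2/3,&1<\bar\omega<\infty,\\ 1,&\bar\omega=\infty.\end{cases}
\end{equation}

\section{A Controller Based on One Bit of Memory}\label{sec:bit}

Divide the range axis into bands of unit width, and let the bit store the parity of the band occupied at the last tick. The UAV turns at the nominal rate unless the current parity differs from the stored one:
\begin{equation}\label{eq:bit}
q_n=\lfloor r(nh)\rfloor \bmod 2,\qquad
\omega=\begin{cases}-1,&\lfloor r\rfloor\equiv q_n \pmod 2,\\[1mm]
-1-\gamma\,\dfrac{\sin2\pi r}{2\pi r},&\text{otherwise}.\end{cases}
\end{equation}
Here $\gamma>0$, and the fraction equals $1$ at $r=0$. The correction vanishes at the positive integers, so~\eqref{eq:bit} is a two-state controller with turn-rate limit $1+\gamma$.

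The mechanism is that of Artstein's example~\cite{Artstein} and of Sisyphus cooling~\cite{Dalibard}: the state climbs a potential, which is then switched off. Let $P_q(r)=0$ if $\lfloor r\rfloor\equiv q\pmod 2$, and $P_q(r)=\frac{\gamma}{2\pi^2}\sin^2\pi r$ otherwise. We add this potential to $\rho^2/2$, a standard Lyapunov term for this problem (see, e.g.,~\cite{Singh}). In this section a subscript $n$ denotes the value at time $nh$.

\begin{lemma}\label{lem:dissipation}
Under~\eqref{eq:bit}, $\rho(t)^2=\rho_n^2-2P_{q_n}(r(t))$ for $nh\leq t\leq(n+1)h$.
\end{lemma}
\proof The function $P_q$ is continuously differentiable, and $vr=-P_{q_n}'(r)$. By~\eqref{eq:error}, $\rho^2+2P_{q_n}(r)$ is constant on the interval. The update rule gives $P_{q_n}(r_n)=0$.
\endproof

\begin{theorem}\label{th:bit}
Suppose that $h\leq1$, that $2\pi/h$ is not an integer, and that
\begin{equation}\label{eq:gamma}
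0<\gamma<\min_{N\in\{1,2,\dots\}}\abs{1-\frac{2\pi}{Nh}} .
\end{equation}
Then every trajectory of~\eqref{eq:z} under~\eqref{eq:bit} satisfies $\rho(t)\leq\rho(0)$ and $\rho(t)\to0$. In particular, $r\to1$ and $\theta\to\pi/2$.
\end{theorem}
\proof Taking $N=\lceil2\pi/h\rceil\geq7$ in~\eqref{eq:gamma} shows that $\gamma<1/7$. By Lemma~\ref{lem:dissipation}, $\rho(t)\leq\rho_n$ for $t\geq nh$, and $\rho_n$ decreases to a limit $\rho_\infty$. Suppose that $\rho_\infty>0$.

Choose $n_l\to\infty$ such that $z_{n_l}$ converges and, for each $n$, $q_{n_l+n}$ is eventually constant in $l$. By continuous dependence, the trajectories shifted by $n_lh$ converge to a solution driven by the turn law in~\eqref{eq:bit} with the limiting sequence of bits. We use the same symbols for this solution. For all $n$, it satisfies
\[
\rho_n=\rho_\infty,\qquad P_{q_n}(r_n)=P_{q_n}(r_{n+1})=0 .
\]
No integer lies strictly between $r_n$ and $r_{n+1}$. Otherwise, since $\abs{r_{n+1}-r_n}\leq1$, these two values would lie in adjacent open bands, and $P_{q_n}$ is positive on one of those bands.

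The point $i$ is an equilibrium for both values of the bit, so the solution avoids it. Write $z-i=\rho e^{i\chi}$ with $\chi$ continuous. Since $\abs{vz}=\abs{P_q'(r)}\leq\gamma\abs{r-1}\leq\gamma\rho$, equation~\eqref{eq:error} gives $\abs{\dot\chi+1}\leq\gamma$. Let $k$ be the positive integer nearest to $\rho_\infty$, taking the smaller one in a tie. Then
\[
r_n^2-k^2=2\rho_\infty(\sin\chi_n-s),\qquad s=\frac{k^2-1-\rho_\infty^2}{2\rho_\infty}.
\]
If $\rho_\infty\leq3/2$, then $s=-\rho_\infty/2$. Otherwise $s=d-(1-d^2)/(2\rho_\infty)$ with $d=k-\rho_\infty\in[-\frac12,\frac12]$. In both cases $\abs{s}\leq3/4$. Thus the roots of $\sin\chi=s$ are simple and at least $2\arccos(3/4)>1.4$ apart, whereas $\chi$ decreases by less than $8/7$ between ticks.

If $\chi$ passed a root strictly between two consecutive ticks, $k$ would lie strictly between the two sampled ranges. Hence every root below $\chi_0$ is reached at a tick. Two such roots that differ by $2\pi$ are reached $N$ ticks apart for some $N\geq1$. This gives $\abs{2\pi-Nh}\leq\gamma Nh$, contrary to~\eqref{eq:gamma}.
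\endproof

\section{Limits on Controllers with Finite Memory}\label{sec:limit}

We next bound the exponents of all controllers in Definition~\ref{de:controller}. Lemma~\ref{lem:area} limits how quickly area can be compressed. Lemma~\ref{lem:strip} bounds the area available to a trajectory whose range error stays small.

\begin{lemma}\label{lem:area}
For every $m$-state controller and every Borel set $S\subset\mathbb C$,
\[
\area\{z(0):z(nh)\in S\}\leq m^n\area(S).
\]
\end{lemma}
\proof Fix a word $(q_0,\dots,q_{n-1})$ and use it in $F$ regardless of the measurements. The vector field in~\eqref{eq:z} is then a constant field plus a rotation whose angular velocity depends only on $t$ and $\abs{z}$. It is locally Lipschitz in $z$ and has zero divergence almost everywhere. By Liouville's theorem, its flow over $[0,nh]$ is an area-preserving homeomorphism. The set in question is covered by the preimages of $S$ under these $m^n$ maps.
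\endproof

For $0<\varepsilon\leq1/4$ and $s>0$, let $S(\varepsilon,s)=\{z:\abs{r-1}\leq\varepsilon,\ \abs{\cos\theta}\leq s\}$. Integration in polar coordinates gives
\begin{equation}\label{eq:box}
\area S(\varepsilon,s)\leq4\pi\varepsilon s .
\end{equation}

\begin{lemma}\label{lem:strip}
There is a constant $C$, depending only on $\bar\omega$, with the following property. If $\abs{\omega}\leq\bar\omega$ and $\abs{r-1}\leq\varepsilon\leq1/4$ on $[t_0-1,\infty)$, then $z(t_0)\in S(\varepsilon,C\varepsilon^{1/\kappa^\star-1})$. This set has area at most $4\pi C\varepsilon^{1/\kappa^\star}$.
\end{lemma}
\proof For $\bar\omega=\infty$, take $C=1$. For finite $\bar\omega$, we argue as in Landau's interpolation inequality. From~\eqref{eq:polar},
\begin{equation}\label{eq:rddot}
\ddot r=\omega\sin\theta+\frac{\sin^2\theta}{r},
\end{equation}
so $\abs{\ddot r}\leq\bar\omega+2$. Taylor's formula on $[t,t+\sqrt\varepsilon]$ gives
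\[
\abs{\cos\theta(t)}=\abs{\dot r(t)}\leq(3+\bar\omega/2)\sqrt\varepsilon,\qquad t\geq t_0-1 .
\]
This settles the case $1<\bar\omega<\infty$. If $\bar\omega=1$, it yields $\sin^2\theta\geq1-16\varepsilon$, and then $\ddot r\geq-17\varepsilon$ by~\eqref{eq:rddot}. Taylor's formula in both directions gives
\[
\pm\dot r(t_0)\leq r(t_0\pm1)-r(t_0)+17\varepsilon/2\leq11\varepsilon .
\]
The area bound follows from~\eqref{eq:box}.
\endproof

\begin{theorem}\label{th:limit}
Consider~\eqref{eq:z} under an $m$-state controller with turn-rate limit $\bar\omega\in[1,\infty]$.
\begin{itemize}
\item[(i)] If $m=1$, the initial states for which $r(t)\to1$ form a null set.
\item[(ii)] If the trajectories from a set of positive area have exponents $(\alpha,\beta)$, then
\begin{equation}\label{eq:region}
\alpha\leq\kappa^\star\Lambda,\qquad \beta\leq\Lambda/2,\qquad \alpha+\beta\leq\Lambda .
\end{equation}
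\end{itemize}
\end{theorem}
\proof (i) For fixed $\varepsilon$, the sets $\{z(0):\abs{r(t)-1}\leq\varepsilon\text{ for all }t\geq nh\}$ increase with $n$. By Lemma~\ref{lem:area} and~\eqref{eq:box}, each has area at most $4\pi\varepsilon$, and so does their union. The union contains every initial state with $r\to1$, and $\varepsilon$ is arbitrary.

(ii) For some integer $K$, the initial states with $\abs{r-1}\leq Ke^{-\alpha t}$ and $\abs{\dot r}\leq Ke^{-\beta t}$ for all $t\geq K$ form a set $A$ of positive area. Lemmas~\ref{lem:area} and~\ref{lem:strip} and inequality~\eqref{eq:box} give, for large $n$,
\[
\area(A)\leq C'e^{\Lambda nh}\min\big\{e^{-\alpha nh/\kappa^\star},\,e^{-(\alpha+\beta)nh}\big\},
\]
where $C'$ does not depend on $n$. Letting $n\to\infty$ proves the first and third inequalities. If $\beta>0$, integrating $\dot r$ over $[t,\infty)$ shows that the trajectories also have exponents $(\beta,\beta)$. The third inequality then gives the second.
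\endproof

\section{Controllers Approaching the Optimal Exponents}\label{sec:optimal}

This section shows that~\eqref{eq:region} is sharp. The construction has three phases. Phase~1 uses position feedback to reshape convex sets for a double integrator (Lemma~\ref{lem:steiner}). Phase~2 uses this to shrink a small ellipse of UAV states by an area factor close to $m$ per tick (Lemma~\ref{lem:step}). Phase~3 brings the remaining trajectories into such ellipses without disturbing those that are already converging (Lemmas~\ref{lem:rigid} and~\ref{lem:gather}). Theorem~\ref{th:main} assembles the phases.

Let $m\geq2$, and let $\alpha>0$ and $\beta\geq0$ satisfy all inequalities in~\eqref{eq:region} strictly. There is $\kappa\in[\frac12,\kappa^\star]$ with $\alpha<\kappa\Lambda$ and $\beta<(1-\kappa)\Lambda$. Indeed, take $\kappa=\frac12$ if $\alpha<\Lambda/2$, and take $\kappa$ slightly above $\alpha/\Lambda$ otherwise. Note that $\kappa<1$. Now choose $\lambda<\kappa\Lambda$, then $\mu\in(1/m,1)$, and then $\sigma\in(0,1)$, such that
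\begin{equation}\label{eq:parameters}
\lambda\geq\alpha,\qquad \frac{1-\kappa}{\kappa}\,\lambda\geq\beta,\qquad \mu^\kappa<e^{-\lambda h},\qquad \sigma^2\mu>\frac1m .
\end{equation}

\subsection{Reshaping by Position Feedback}

A convex body is a compact convex set with nonempty interior. Its Steiner symmetrization about a line slides each chord perpendicular to the line until the midpoint of the chord is on the line. We use the sphericity theorem of Gross~\cite[Sec.~9.1]{Gruber} in the following form. \textit{If $K$ is a planar convex body and $U$ is an open disc about the origin with $\area(U)>\area(K)$, then finitely many Steiner symmetrizations about lines through the origin take $K$ into $U$.} The idea of building area-preserving maps from shears is also well known; see, e.g.,~\cite{Turaev}.

\begin{lemma}\label{lem:steiner}
Let $K$ be a planar convex body, and let $\mathcal E$ be the interior of an ellipse centered at the origin, with $\area(\mathcal E)>\area(K)$. There are $L>0$ and a function $w(\tau,\xi)$, piecewise constant in $\tau$ and globally Lipschitz in $\xi$, such that the flow of
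\[
\xi'=\eta,\qquad \eta'=w(\tau,\xi),\qquad 0\leq\tau\leq L,
\]
maps $K$ into $\mathcal E$.
\end{lemma}
\proof Let $\mathcal C$ be the closure of the set of all such flow maps under uniform convergence on compact sets. Feedbacks can be concatenated, so $\mathcal C$ is closed under composition. The choice $w=-\xi$ shows that $\mathcal C$ contains all rotations about the origin.

Let $f$ be bounded and Lipschitz, and take $w=f(\xi)/L$. On $[0,L]$, $\eta$ changes by at most $\sup\abs{f}$, so $\xi$ changes by $O(L)$, uniformly for initial points in a compact set. As $L\to0$, the flow map therefore tends to the shear $(\xi,\eta)\mapsto(\xi,\eta+f(\xi))$. By approximation, $\mathcal C$ contains this shear for every continuous $f$. Products of rotations and linear shears give all linear maps of determinant one.

The upper and lower boundary functions of a planar convex body are continuous on its projection to the $\xi$-axis. Let $f$ be minus their average, extended continuously to $\mathbb R$. The corresponding shear maps the body onto its Steiner symmetrization about that axis. Conjugation by rotations handles every other line through the origin.

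By the theorem of Gross, some element of $\mathcal C$ maps $K$ into the open disc about the origin with the same area as $\mathcal E$. A linear map of determinant one takes this disc onto $\mathcal E$. Since $K$ is compact and $\mathcal E$ is open, a flow map sufficiently close to the composition also maps $K$ into $\mathcal E$.
\endproof

Cut the closed unit disc by lines $\xi=\text{const}$ into convex bodies $K_0,\dots,K_{m-1}$, each of area $\pi/m$. The set
\[
\mathcal E=\big\{(\xi/\mu^{\kappa})^2+(\eta/\mu^{1-\kappa})^2<\sigma^2\big\}
\]
has area $\pi\sigma^2\mu>\pi/m$. Let $w_q$ and $L_q$ be given by Lemma~\ref{lem:steiner} for $K_q$ and $\mathcal E$. By Gronwall's inequality and compactness, there are $M\geq m$ and $\nu_1>0$ such that every solution of
\begin{equation}\label{eq:perturbed}
\xi'=\eta+d_1,\qquad \eta'=w_q(\tau,\xi)+d_2,\qquad \abs{d_1},\abs{d_2}\leq\nu_1\abs{\eta},
\end{equation}
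that starts in $K_q$ satisfies $\abs{\xi},\abs{\eta},\abs{w_q}<M$ for $\tau\leq L_q$, and lies in $\mathcal E$ at $\tau=L_q$.

\subsection{One Contraction Step}

The contraction takes place around a spiral slightly outside the desired circle. Following this spiral needs a turn rate smaller than one in magnitude, which leaves room for feedback even when $\bar\omega=1$. Put $\phi=\theta-\pi/2$, so that $\dot r=\sin\phi$ and $\dot\phi=\omega+(\cos\phi)/r$. Let $c_0>0$ be small, and let $c(t)\in(0,c_0]$ satisfy $\dot c=-\lambda c$. Define
\begin{equation}\label{eq:lane}
\phi_*=-\arcsin(\lambda c),\qquad a=r-1-c,\qquad b=\phi-\phi_*,\qquad \omega=\dot\phi_*-\frac{\cos\phi_*}{r}+u,
\end{equation}
where $u$ is a new input. Then
\begin{equation}\label{eq:ab}
\dot a=g(t,b):=\sin(\phi_*+b)-\sin\phi_*,\qquad \dot b=u+d,\qquad d:=\frac{\cos(\phi_*+b)-\cos\phi_*}{r}.
\end{equation}

Set $\Omega_0=\max\{1,\max_qL_q/h\}$ and $\varepsilon_0=1/(3M\Omega_0^2)$. Define the scales
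\[
X_0=\varepsilon_0e^{-\lambda h}c_0,\quad B_0=\Omega_0X_0,\quad X_n=\mu^{\kappa n}X_0,\quad B_n=\mu^{(1-\kappa)n}B_0,\quad \Omega_n=\frac{B_n}{X_n}\geq\Omega_0,
\]
and the norms $\norm{(a,b)}_n^2=(a/X_n)^2+(b/B_n)^2$.

A \textit{step of order $n$} runs from a tick $t_0$ to a later tick $t_1$. At $t_0$, the memory stores the least $q$ for which $a(t_0)/X_n$ lies in the projection of $K_q$ to the $\xi$-axis, or $0$ if there is none. The input is given by~\eqref{eq:lane} with
\begin{equation}\label{eq:step}
u=\begin{cases}B_n\Omega_n\,w_q\big(\Omega_n(t-t_0),a/X_n\big),& t-t_0<L_q/\Omega_n\quad\text{(reshaping)},\\
-\Omega_{n+1}^2\,a,&\text{afterwards}\quad\text{(holding)}.\end{cases}
\end{equation}
This law uses only $t$, $q$, and $r$. Since $L_q/\Omega_n\leq h$, it does not depend on $q$ from time $t_0+h$ on.

\begin{lemma}\label{lem:step}
There is $\nu_0>0$ such that the following holds for all sufficiently small $c_0$ and all $n\geq0$. Suppose that a step of order $n$ satisfies
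\begin{equation}\label{eq:conditions}
X_n\leq\varepsilon_0\,c(t_1),\qquad \big(c(t_0)+B_n\big)(t_1-t_0)\leq\nu_0,
\end{equation}
and that $\norm{(a,b)}_n\leq1$ at $t_0$. Then $\norm{(a,b)}_{n+1}\leq1$ at $t_1$. Moreover, $\abs{a}<c/3$, $\abs{b}<MB_n$, and $\abs{\omega}\leq\bar\omega$ throughout the step.
\end{lemma}
\proof Take $c_0\leq1/2$ with $\lambda c_0\leq1/2$. Then $\abs{\phi_*}\leq2\lambda c$ and $0\leq\dot\phi_*\leq2\lambda^2c$. Let $\nu=2(\lambda+\lambda^2)c(t_0)+MB_n$. Since $t_1-t_0\geq h$, condition~\eqref{eq:conditions} bounds $\nu(1+t_1-t_0)$ by a fixed multiple of $\nu_0$. We can therefore choose $\nu_0$, independently of $c_0$ and $n$, such that
\begin{equation}\label{eq:nu}
\nu\leq\min\{\nu_1,1/2\},\qquad \sigma^2e^{6\nu(t_1-t_0)}\leq1-\nu .
\end{equation}
Work on the maximal initial subinterval of $[t_0,t_1]$ on which $\abs{a}<MX_n$ and $\abs{b}<MB_n$. There $\abs{a}<M\varepsilon_0c\leq c/3$, so $r>1$. Also $\abs{\phi_*}+|\dot\phi_*|+\abs{b}\leq\nu$. The mean value theorem gives
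\begin{equation}\label{eq:estimates}
(1-\nu)b^2\leq b\,g(t,b)\leq b^2,\qquad \abs{d}\leq\nu\abs{b},\qquad \abs{\partial_tg(t,b)}\leq\nu\abs{b}.
\end{equation}

\textit{Reshaping.} In the variables $\tau=\Omega_n(t-t_0)$, $\xi=a/X_n$, and $\eta=b/B_n$, system~\eqref{eq:ab} reads $\xi'=g/B_n$, $\eta'=w_q+d/(B_n\Omega_n)$. By~\eqref{eq:estimates} and $\Omega_n\geq1$, it has the form~\eqref{eq:perturbed}, and its initial point is in $K_q$. Hence the bounds on $a$ and $b$ persist, and reshaping ends with $\norm{(a,b)}_{n+1}<\sigma$.

\textit{Holding.} Let $H=\frac12\Omega_{n+1}^2a^2+\int_0^bg(t,s)\,ds$. By~\eqref{eq:estimates},
\[
(1-\nu)\norm{(a,b)}_{n+1}^2\leq\frac{2H}{B_{n+1}^2}\leq\norm{(a,b)}_{n+1}^2,\qquad H\geq\frac{b^2}{4}.
\]
The terms containing $\Omega_{n+1}$ cancel in the derivative, and
\[
\dot H=g\,d+\int_0^b\partial_tg(t,s)\,ds\leq\tfrac32\nu b^2\leq6\nu H .
\]
By~\eqref{eq:nu}, $\norm{(a,b)}_{n+1}\leq1$ during holding. The maximal subinterval is therefore all of $[t_0,t_1]$.

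\textit{Turn rate.} During reshaping, $\abs{u}\leq MB_n^2/X_n$. The same bound is valid during holding, because $\abs{u}\leq B_{n+1}^2/X_{n+1}=\mu^{2-3\kappa}B_n^2/X_n$ and $\mu^{2-3\kappa}\leq\mu^{-1}<M$. Since $1+2c/3<r<1+4c/3$, the term $\dot\phi_*-(\cos\phi_*)/r$ lies in $[-1+c/3,0]$ when $c_0$ is small. Hence
\[
\abs{\omega}\leq1-\frac c3+M\frac{B_n^2}{X_n},\qquad \frac{B_n^2}{X_n}=\mu^{(2-3\kappa)n}\,\Omega_0^2X_0 .
\]
There are three cases.
\begin{itemize}
\item[(i)] If $\bar\omega=1$, then $\kappa=1/2$. Thus $MB_n^2/X_n=M\Omega_0^2X_n\leq c/3$ by~\eqref{eq:conditions}, and $\abs{\omega}\leq1$.
\item[(ii)] If $1<\bar\omega<\infty$, then $\kappa\leq2/3$. Thus $MB_n^2/X_n\leq c_0/3$, and it suffices to take $c_0\leq3(\bar\omega-1)$.
\item[(iii)] If $\bar\omega=\infty$, no bound is required.
\end{itemize}
This proves the last assertion.
\endproof

\subsection{Gathering the Remaining Trajectories}

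We first record what can be done without any measurement.

\begin{lemma}\label{lem:rigid}
Let $\Gamma$ be an orientation-preserving rigid motion of $\mathbb C$. For every sufficiently large $T$, some piecewise constant open-loop input $\omega:[0,T]\to\{-1,0\}$ makes $\Gamma$ the flow map of~\eqref{eq:z}.
\end{lemma}
\proof The input $-1$ applied for time $s$ rotates the plane about $i$ through the angle $-s$. The input $0$ applied for time $\ell$ translates it by $-\ell$. Turning for time $s\in[0,2\pi)$, flying straight for time $\ell$, and turning for time $2\pi-s$ thus produces the translation by $-\ell e^{is}$. Every $\Gamma$ is a rotation about $i$ followed by a translation. Appending another translation and its inverse adds any prescribed duration of at least $4\pi$.
\endproof

Call a trajectory \textit{waiting} when $\rho>3$, which implies $r>2$. A \textit{move} begins at a tick and lasts a whole number of periods. At its beginning, the memory is set to $1$ if $r$ belongs to a prescribed interval in $(2,\infty)$, and to $0$ otherwise. It then keeps this value until the move ends. Trajectories with memory $1$ are \textit{selected} and receive a prescribed open-loop input with values in $\{-1,0\}$. With memory $0$, the input is $-1$ whenever $r\geq2$, and is left unspecified for $r<2$. A \textit{program} is a finite sequence of moves.

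\begin{lemma}\label{lem:gather}
Let $R\geq4$, $\delta>0$, and $z^\circ\in\mathbb C$. There are a program and a number $R^+\geq R+1$ such that every trajectory that is waiting at the start satisfies one of the following at the end:
\begin{itemize}
\item[(a)] $\abs{z-z^\circ}\leq\delta$;
\item[(b)] $3<\rho\leq R^+$;
\item[(c)] $\rho$ has the same value as at the start.
\end{itemize}
Alternative (a) holds if $3<\rho\leq R$ at the start.
\end{lemma}
\proof Measure time from the start of the program, and let $\zeta=e^{it}(z-i)$. Then $\rho=\abs{\zeta}$ and $r=\abs{\zeta-p(t)}$, where $p(t)=-ie^{it}$. By~\eqref{eq:error}, $\zeta$ is constant on unselected waiting trajectories. A move can apply any prescribed orientation-preserving rigid motion to the selected values of $\zeta$. To do so, use Lemma~\ref{lem:rigid} with $T$ a large multiple of $2\pi$, and then apply $\omega=-1$ until the next tick.

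Let $\ell=2R+4$. Choose $\Delta\geq\ell+4$ so large that
\begin{equation}\label{eq:flat}
\big|\abs{\Delta+s-p}-\Delta-\real(s-p)\big|\leq\delta/4\qquad\text{for } \abs{s}\leq\ell,\ \abs{p}=1 .
\end{equation}
Put $R'=\Delta+\ell+1$ and $R^+=3R'+8$.

The first move clears a working region. It selects $R+1<r\leq R'+2$ and translates the selected values of $\zeta$ by $2R'+5$. These trajectories end with $R'+2\leq\rho\leq R^+$. Those that started with $r>R'+2$ keep their value $\rho>R'+1$. All later moves select only ranges in $(2,R']$, so neither group is selected afterwards. The two groups satisfy (b) and (c), respectively.

Call the other waiting trajectories the \textit{batch}. It contains all those that started with $\rho\leq R$, and it lies in $3<\abs{\zeta}\leq R+2$. Thus the batch lies in the annulus $3<\abs{\zeta}\leq R'-1$ and in a known rectangle with sides $\ell_2\leq\ell_1\leq\ell$. As long as $\ell_1>\delta$, perform the following two moves, which preserve this property.
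\begin{itemize}
\item[(i)] Select $2<r\leq R'$, which selects the whole batch. Move the rectangle to $\{\Delta+s:\abs{\real s}\leq\ell_1/2,\ \abs{\operatorname{Im}s}\leq\ell_2/2\}$. This rectangle lies in the annulus.
\item[(ii)] Select $\Delta-\real p<r\leq R'$, with $p$ evaluated at the current tick. By~\eqref{eq:flat}, the selected points have $\real s\geq-\delta/4$, and the rest of the batch has $\real s\leq\delta/4$. Translate the selected points by $-(\ell_1/2-\delta/4)$.
\end{itemize}
The whole batch now satisfies $-\ell_1/2\leq\real s\leq\delta/4$, so the longer side has been replaced by one of length at most $3\ell_1/4$. After finitely many repetitions, both sides are at most $\delta$.

The last move selects the whole batch. By Lemma~\ref{lem:rigid} with $T$ a multiple of $h$, it can take the center of the rectangle to the state $z^\circ$. Then (a) holds for the batch.
\endproof

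\subsection{The Global Controller}

Trajectories gathered at different times will follow different spirals. These spirals occupy disjoint intervals of range, so the controller needs no memory to tell them apart.

\begin{theorem}\label{th:main}
Let $m\geq2$, $h>0$, and $\bar\omega\in[1,\infty]$. Suppose that $\alpha>0$ and $\beta\geq0$ satisfy
\[
\alpha<\kappa^\star\Lambda,\qquad \beta<\Lambda/2,\qquad \alpha+\beta<\Lambda .
\]
Then there is a time-varying $m$-state controller with turn-rate limit $\bar\omega$ under which every trajectory of~\eqref{eq:z} has exponents $(\alpha,\beta)$ and satisfies $\theta\to\pi/2$. Consequently, the supremum of the achievable decay rates of the range error is $\kappa^\star(\ln m)/h$. This holds whether the rate is required from all initial states or only from a set of positive area.
\end{theorem}
\proof The last two sentences follow from the first assertion with $\beta=0$ and from Theorem~\ref{th:limit}. We prove the first assertion in four parts.

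\textit{Part 1: The schedule.} Fix $c_0\leq1/2$ small enough for Lemma~\ref{lem:step} and such that $(c_0+B_0)h\leq\nu_0$. Let $z^\circ$ be the state with $a=b=0$ when $c=c_0$. Choose $\delta>0$ such that, when $c=c_0$, $\abs{z-z^\circ}\leq\delta$ implies $\norm{(a,b)}_0\leq1$.

Set $R_1=4$. For $j\geq1$, let the program $\Pi_j$ and the number $R_{j+1}=R_j^+$ be given by Lemma~\ref{lem:gather} for $R_j$, $\delta$, and $z^\circ$. Let $D_jh$ be the duration of $\Pi_j$. By~\eqref{eq:parameters} and $\kappa<1$, we can choose integers $N_j\geq1$ so large that
\begin{gather}
e^{-\lambda hN_j}\leq1/4,\label{eq:N1}\\
\mu^{\kappa(N_j-1)}\leq e^{-\lambda h(N_j+D_{j+1})},\label{eq:N2}\\
\big(c_0e^{-\lambda h(N_j-1)}+B_0\mu^{(1-\kappa)(N_j-1)}\big)(1+D_{j+1})h\leq\nu_0 .\label{eq:N3}
\end{gather}

At time $0$, the controller stores $1$ if $r\leq4$ and $0$ otherwise. It keeps this value for $\lceil9/h\rceil$ periods, applying $\omega=0$ in the first case and $\omega=-1$ in the second. The first group ends with $r\geq5$, and the second keeps $\rho>3$. Hence every trajectory is now waiting.

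The schedule continues with $\Pi_1$, a block of $N_1$ periods, $\Pi_2$, a block of $N_2$ periods, and so on. Let $T_j$ be the time at which $\Pi_j$ ends, so that $T_{j+1}=T_j+(N_j+D_{j+1})h$. The ticks $T_j+lh$ with $0\leq l<N_j$ are called \textit{active}.

\textit{Part 2: The feedback.} For $t\geq T_j$, let $c_j(t)=c_0e^{-\lambda(t-T_j)}$, and define \textit{lane} $j$ to be the range interval
\[
J_j(t)=\big[1+\tfrac23c_j(t),\ 1+\tfrac43c_j(t)\big]\subset(1,2).
\]
By~\eqref{eq:N1}, $c_j\leq c_{j+1}/4$, so the lanes are disjoint. Starting at $T_j$, lane $j$ runs steps of orders $0,1,2,\dots$ with $c=c_j$. Each step extends from one active tick to the next. Thus the last step of a block includes the following program, throughout which it is holding.

During a block, the memory update and the feedback on each lane are those of its current step. Off the lanes, the memory is set to $0$. During a program, the memory update and $F(t,1,\cdot)$ are those of the program, while $F(t,q,\cdot)$ for $q\neq1$ is the holding law on each lane.

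It remains to define $F(t,q,\cdot)$ off the lanes, during blocks and, for $q\neq1$, during programs. Set it equal to $-1$ for $r\leq1$ and for $r\geq2$, and interpolate linearly across the remaining gaps. Finally, saturate $F$ at $\pm\bar\omega$. A bounded time interval involves finitely many lanes and steps, and its gap widths are bounded below. Hence this is an $m$-state controller with turn-rate limit $\bar\omega$.

\textit{Part 3: Every step satisfies~\eqref{eq:conditions}.} Fix a lane $j$. We claim that $X_n/c_j\leq\varepsilon_0e^{-\lambda h}$ at the beginning of each of its steps, where $n$ is the order of the step. Equality holds at $T_j$. Suppose that the claim holds at $T_k$ for some $k\geq j$. Within block $k$, the ratio is multiplied by $\mu^\kappa e^{\lambda h}<1$ from one active tick to the next. This proves the claim throughout the block, and it gives $X_n\leq\varepsilon_0c_j(t_0+h)$ for each step of length $h$. For the last step of the block, \eqref{eq:N2} gives
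\[
\frac{X_n}{c_j(T_{k+1})}\leq\varepsilon_0e^{-\lambda h}\,\mu^{\kappa(N_k-1)}e^{\lambda h(N_k+D_{k+1})}\leq\varepsilon_0e^{-\lambda h}.
\]
This proves the first condition in~\eqref{eq:conditions} for that step. Since $X_{n+1}<X_n$, it also proves the claim at $T_{k+1}$.

For steps of length $h$, the second condition follows from $(c_0+B_0)h\leq\nu_0$. The last step of block $k$ has order at least $N_k-1$, starts with $c_j\leq c_0e^{-\lambda h(N_k-1)}$, and lasts $(1+D_{k+1})h$. For this step, the second condition follows from~\eqref{eq:N3}.

\textit{Part 4: Convergence.} Say that a trajectory joins lane $j$ if it is waiting at the start of $\Pi_j$ and satisfies $\abs{z(T_j)-z^\circ}\leq\delta$. Such a trajectory then follows the steps of lane $j$ forever. To see this, apply Lemma~\ref{lem:step} to these steps in turn. The resulting solution stays in $J_j(t)$ and is unaffected by the saturation. It has $r<2$, so no move selects it. Programs overwrite its memory with $0$, but only while it is holding, and holding does not use the memory. This solution therefore solves the closed loop, and by uniqueness it is the actual trajectory.

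A waiting trajectory keeps its value of $\rho$ during blocks. During programs it obeys Lemma~\ref{lem:gather}, which holds for any choice of $F(t,0,r)$ on $r<2$. Suppose that some trajectory never joins a lane. Then it is waiting at the start of every program. Alternative (b) never occurs for it, because (b) in $\Pi_j$ forces (a) in $\Pi_{j+1}$. Thus it starts every program with the same value of $\rho$. Since $R_j\to\infty$, alternative (a) eventually occurs, which is a contradiction.

Every trajectory therefore joins some lane $j$. During each step of order $n$ in that lane,
\[
0<r-1\leq\tfrac43c_j(t),\qquad \abs{\dot r}\leq\abs{\phi}\leq2\lambda c_j(t)+MB_n .
\]
Since $X_n\leq\varepsilon_0c_j(t)$, we have $B_n=B_0(X_n/X_0)^{(1-\kappa)/\kappa}=O\big(c_j(t)^{(1-\kappa)/\kappa}\big)$. As $0<(1-\kappa)/\kappa\leq1$, it follows that $\phi\to0$ and that the trajectory has exponents $\big(\lambda,\lambda(1-\kappa)/\kappa\big)$. By~\eqref{eq:parameters}, it has exponents $(\alpha,\beta)$.
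\endproof

\begin{myremark}
The values of $\kappa^\star$ have a simple meaning. Confining states with range rate of size $B$ to a range interval of width $X$ takes a turn-rate reserve of order $B^2/X$, and these states occupy an area of order $XB$. The reserve is of order $X$ when $\bar\omega=1$ and of order one when $1<\bar\omega<\infty$. The largest usable areas are therefore of order $X^2$ and $X^{3/2}$. With no limit, only $\abs{\dot r}\leq1$ remains, and the area is of order $X$. Each tick can divide the area by $m$.
\end{myremark}

\begin{myremark}\label{rem:scope}
Theorem~\ref{th:main} concerns asymptotic rates with exact measurements. Its controllers have long transients. They are not Lyapunov stable, since even a UAV that starts on the desired orbit is first sent away. The law~\eqref{eq:bit} is time-invariant and globally asymptotically stabilizing, but no optimality is claimed for it. The bounds of Theorem~\ref{th:limit} apply to both kinds of controller.
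\end{myremark}

\section{Illustrative Examples}\label{sec:examples}

The following values are computed from the theorems, in physical units, for the parameters $r_d=10$ and $V=1$ used in~\cite{Cao}. The desired orbit has turn rate $0.1$.

First, let one bit be rewritten every $5$ time units, which is $h=0.5$ in normalized time. The minimum in~\eqref{eq:gamma} is $1-4\pi/13\approx0.033$. With $\gamma=0.03$, the law~\eqref{eq:bit} achieves circumnavigation from every initial state, and its turn rate never exceeds $0.103$ in magnitude.

Second, consider the law of~\cite{Cao} with gain $k_c>1/r_d$. Its turn rate is at most $2k_cV$. The linearization given there has characteristic polynomial $s^2+k_cVs+k_c^2V^2$, so its local decay rate is $k_cV/2$. By Theorems~\ref{th:limit} and~\ref{th:main}, matching this rate with a finite memory under the same turn-rate limit requires $\Lambda\geq\frac34k_cV$, and any larger $\Lambda$ suffices. For the gain $k_c=0.2$ used in~\cite{Cao} and one bit of memory, the threshold update period is $\frac{20}{3}\ln2\approx4.62$. The threshold is the same for every finite turn-rate limit above $0.1$. It drops to $5\ln2\approx3.47$ when the limit is exactly $0.1$, and rises to $10\ln2\approx6.93$ when there is no limit.

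\section{Conclusion and Future Work}\label{sec:conclusion}

For the clocked controllers of Definition~\ref{de:controller}, one bit of memory is necessary and sufficient for range-only circumnavigation of a stationary target. With $m\geq2$ memory states, the achievable exponents form the polygon~\eqref{eq:region}, up to its boundary. The optimal exponent of the range error is $\frac12$, $\frac23$, or $1$ times $(\ln m)/h$, according to the turn-rate limit.

We have not decided whether the boundary of the polygon is attained, or whether time-invariant or Lyapunov stable controllers can approach it. Memories rewritten at measurement-dependent times also need a separate analysis, because the switching times then carry information that Lemma~\ref{lem:area} does not count.

\begin{thebibliography}{99}

\bibitem{Shames} I.~Shames, S.~Dasgupta, B.~Fidan, and B.~D.~O. Anderson, ``Circumnavigation using distance measurements (extended version),'' arXiv:0905.4305, 2009.

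\bibitem{Matveev} A.~S. Matveev, H.~Teimoori, and A.~V. Savkin, ``Range-only measurements based target following for wheeled mobile robots,'' \emph{Automatica}, vol.~47, pp.~177--184, 2011.

\bibitem{Cao} Y.~Cao, ``UAV circumnavigating an unknown target under a GPS-denied environment with range-only measurements,'' \emph{Automatica}, vol.~55, pp.~150--158, 2015; arXiv:1404.3221.

\bibitem{Dong} F.~Dong, K.~You, and S.~Song, ``Target encirclement with any smooth pattern using range-only measurements,'' arXiv:1906.07416, 2019.

\bibitem{Ajami} A.~Ajami, J.-P. Gauthier, and L.~Sacchelli, ``Dynamic output stabilization of control systems: An unobservable kinematic drone model,'' \emph{Automatica}, vol.~125, 2021.

\bibitem{Singh} A.~Singh and A.~Jain, ``Range-only dynamic output feedback controller for safe and secure target circumnavigation,'' arXiv:2501.08058, 2025.

\bibitem{Artstein} Z.~Artstein, ``Examples of stabilization with hybrid feedback,'' in \emph{Hybrid Systems III}, Lecture Notes in Computer Science, vol.~1066. Springer, 1996, pp.~173--185.

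\bibitem{Litsyn} E.~Litsyn, Y.~Nepomnyashchikh, and A.~Ponosov, ``Hybrid feedback stabilization of quasilinear systems in the plane,'' \emph{Systems \& Control Letters}, vol.~54, 2005.

\bibitem{Nair} G.~N. Nair and R.~J. Evans, ``Exponential stabilisability of finite-dimensional linear systems with limited data rates,'' \emph{Automatica}, vol.~39, pp.~585--593, 2003.

\bibitem{Tatikonda} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, pp.~1056--1068, 2004.

\bibitem{Touchette} H.~Touchette and S.~Lloyd, ``Information-theoretic limits of control,'' \emph{Physical Review Letters}, vol.~84, pp.~1156--1159, 2000.

\bibitem{Dalibard} J.~Dalibard and C.~Cohen-Tannoudji, ``Laser cooling below the Doppler limit by polarization gradients: Simple theoretical models,'' \emph{Journal of the Optical Society of America B}, vol.~6, pp.~2023--2045, 1989.

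\bibitem{Gruber} P.~M. Gruber, \emph{Convex and Discrete Geometry}. Springer, 2007.

\bibitem{Turaev} D.~Turaev, ``Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps,'' \emph{Nonlinearity}, vol.~16, pp.~123--135, 2003.

\end{thebibliography}

\end{document}
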